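# The Implicit Bias of Batch Normalization in ReLU Networks: Uniform Margins and Least-Squares Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Normalization (BN) changes which classifier a gradient method selects. In linear models it is known to equalize the margins of all training samples, but whether this survives a nonlinear activation has remained open. We prove that it does. Consider a binary two-layer ReLU network with BN, of any width, on any affinely independent inputs. Once gradient flow on the unregularized logistic loss fits the data, every sample has margin $(1+o(1))\log t$ at time $t$. For leaky ReLU, the result extends to multiple classes, convolutional layers and deep networks with well-conditioned features. We also identify the limit of a binary two-layer leaky ReLU network away from the training data: its decision boundary is a level set of the minimum-norm least-squares interpolant. Consequently, near the interpolation threshold its test error can approach that of random guessing while the Bayes error vanishes.

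## 1 Introduction

An overparameterized network can fit its training data in many ways, and the optimizer decides which fit is returned. Without normalization, gradient methods on the logistic loss favor a large minimum margin, which in general only some samples attain. Batch Normalization (BN) (Ioffe & Szegedy, 2015) changes this picture. Cao et al. (2023) proved that a linear model with BN converges to a *uniform margin* classifier, for which all samples have the same normalized margin. Their model has one neuron and no activation function, so it does not tell us whether nonlinear networks share this bias. We answer the question for gradient flow in the high-dimensional regime, using the whitening description of BN due to Ergen et al. (2022).

### 1.1 Related Work

**Implicit Bias:** Margin maximization was established for linear models by Soudry et al. (2018), and at the level of KKT points for homogeneous networks by Lyu & Li (2020) and Ji & Telgarsky (2020). Kunin et al. (2023) allow normalization layers, but assume that the normalized parameters converge. Cai et al. (2025) prove convergence for a broad non-homogeneous class and leave normalization layers to future work. Explicit limits have required special data. Without BN, Kou et al. (2023) obtain equal margins and Frei et al. (2023) obtain a linear decision boundary, both for nearly orthogonal inputs. Lyu et al. (2021) obtain a linear boundary for symmetric data.

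**Batch Normalization:** The closest result to ours is that of Cao et al. (2023), for linear models and single-filter linear Convolutional Neural Networks (CNNs) with small initialization. The more recent analysis of Gao et al. (2026) is also linear. Ergen et al. (2022) showed that a neuron with BN is an ordinary neuron on whitened data, and that gradient descent acts on it through a data-dependent preconditioner. They used the first fact to compute global minimizers under weight decay. Within-class feature collapse (Papyan et al., 2020) is known at global and near-global minimizers of regularized BN networks (Ergen & Pilanci, 2021; Pan & Cao, 2023). Without BN, Min et al. (2025) prove a directional form of collapse along gradient flow on orthogonally separable data.

### 1.2 Our Contributions

- We prove the uniform margin property for binary two-layer ReLU networks with BN. We do not assume near-orthogonality, small initialization or convergence of the parameters.
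- For leaky ReLU, we prove uniform margins and feature collapse for any number of classes. We extend the analysis to multi-filter CNNs and deep networks.
- We show that a binary two-layer leaky ReLU network converges to a monotone function of the least-squares interpolant.
- We give two limits on what can hold: ReLU features need not collapse, and the relative spread of the margins need not be $o(1/\log t)$.

### 1.3 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\dagger$ for the pseudoinverse and $\mathbf e_i$ for the standard basis vectors. Let $\mathbf e=\mathbf 1/\sqrt n$ and $\Pi=I-\mathbf e\mathbf e^\top$. The activation is $\sigma(z)=\max\{z,\kappa z\}$ with $\kappa\in[0,1]$, so $\kappa=0$ gives ReLU. All proofs are in the Appendix.

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and let $\Phi$ be the matrix of inputs to the last hidden layer. For a two-layer network, $\Phi=X$. For a deep network, $\Phi=\Phi(\vartheta)$ is a locally Lipschitz semialgebraic function of the earlier parameters $\vartheta$. With full-batch BN, the $M$ neurons of the last hidden layer and the outputs are given by

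$$
q_j=\Pi\Phi w_j,\qquad u_j=\frac{q_j}{\sqrt{\|q_j\|^2+\varepsilon}},\qquad z_j=\gamma_ju_j+\alpha_j\mathbf e,\qquad f_i=\sum_{j=1}^M\sigma(z_{ji})\,a_j. \tag{1}
$$

We take $\varepsilon>0$, as in practice. For two-layer networks we also allow $\varepsilon=0$, provided every $q_j$ is initially nonzero. The unit-variance convention for BN reduces to (1) by rescaling time, $\varepsilon$, and all parameters by a common factor.

In binary classification, $y_i\in\{\pm1\}$, both labels occur, $a_j\in\mathbb R$ and $V_i=\{y_i\}$. With $C$ classes, $y_i\in[C]$, $a_j\in\mathbb R^C$ and $V_i=\{\mathbf e_{y_i}-\mathbf e_c:c\ne y_i\}$. The margins and the loss are

$$
m_{iv}=\langle v,f_i\rangle,\qquad m_i=\min_{v\in V_i}m_{iv},\qquad \mathcal L=\sum_i\ell_i,\qquad \ell_i=\log\Big(1+\sum_{v\in V_i}e^{-m_{iv}}\Big). \tag{2}
$$

All parameters $\theta$ follow gradient flow: $\theta(t)$ is any locally absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential. The flow *fits the data* if $\mathcal L<\log2$ at some time. This is the hypothesis of Lyu & Li (2020), and Section 2.4 gives conditions that guarantee it. The following assumption is in force throughout.

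**Assumption 1.** There are $c_0,c_1>0$ such that $c_0\Pi\preceq\Pi\Phi\Phi^\top\Pi\preceq c_1\Pi$ along the flow.

For two-layer networks, this says only that the inputs are affinely independent. It holds for generic data whenever $d\ge n-1$.

### 1.4 Overview of Our Results

Our goal is to prove that

$$
\lim_{t\to\infty}\frac{m_i(t)}{\log t}=1\qquad\text{for every }i\in[n]. \tag{3}
$$

Ergen et al. (2022) observed that, for $\varepsilon=0$, the vector $z_j$ ranges over the column space of a whitened data matrix and satisfies $\|z_j\|^2=\gamma_j^2+\alpha_j^2$. Under Assumption 1 this space is all of $\mathbb R^n$, so the inputs drop out of the optimality conditions. We show that the unregularized flow approaches first-order conditions of the same input-free form.

Let $\omega=(a_j,\gamma_j,\alpha_j)_j$, $\rho=\|\omega\|$ and $\hat\omega=\omega/\rho$. The *normalized state* $\xi=(\hat\omega,u_1,\dots,u_M)$ stays in a compact set. At any of its limit points, we define $z_j$, $f_i$ and $m_{iv}$ by (1) and (2), and we set $J=\{j:\gamma_j\neq0\}$.

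Call a limit point *stationary* if there are $D_{ji}\in\partial\sigma(z_{ji})$ and $\lambda_{iv}\ge0$, with $\lambda_{iv}=0$ unless $m_{iv}$ is the smallest of all margins, such that

$$
a_j=\sum_i\sigma(z_{ji})r_i,\quad \alpha_j=\langle g_j,\mathbf e\rangle\quad(\text{all }j),\qquad z_j=g_j,\quad\|u_j\|=1\quad(j\in J). \tag{4}
$$

Here $r_i=\sum_v\lambda_{iv}v$ and $g_{ji}=D_{ji}\langle r_i,a_j\rangle$.

**Lemma 1.1.** *Suppose the flow fits the data. Then $\min_im_i\sim\nu\rho^2\sim\log t$ for some $\nu>0$. For every limit point of $\xi$, there is a stationary limit point with the same $\hat\omega$.*

**Lemma 1.2.** *At a stationary limit point, $m_i=\nu$ for every $i$.*

The reason for Lemma 1.2 is the equation $z_j=g_j$. A sample off the margin has no multiplier, so it receives no signal from any neuron in $J$.

These lemmas give (3) only along a sequence of times. In homogeneous networks, a bound on the speed of the normalized parameters transfers stationarity to every limit point. With BN, the effective learning rate of $u_j$ relative to $\hat\omega$ can diverge, so the flow could make ever shorter excursions to non-uniform states. Most of our work goes into excluding these excursions.

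## 2 Two-layer Networks

In this section $\Phi=X$.

### 2.1 Uniform Margins for ReLU

**Theorem 2.1.** *Let $\kappa=0$ and let the labels be binary. If the flow fits the data, then every limit point of $\xi$ is stationary and (3) holds.*

The optimal networks found by Ergen et al. (2022) have features that are constant on each class. The flow need not reach such a network, so Theorem 2.1 cannot be deduced from global optimality.

**Proposition 2.1.** *Let $\kappa=\varepsilon=0$, let the labels be binary and let $M\ge n$. On a nonempty open set of initializations, the flow fits the data while each neuron is active on exactly one sample at all times. In particular, distinct samples have orthogonal features.*

### 2.2 Leaky ReLU and Vector Output Networks

Let $h_i=(\sigma(z_{ji}))_{j\le M}$ be the feature vector of sample $i$.

**Theorem 2.2.** *Let the labels be binary or multi-class, and suppose the flow fits the data.*

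*(a) If $\kappa>0$, every limit point of $\xi$ is stationary and (3) holds. Moreover, $\|h_i-h_{i'}\|$ is $o(\sqrt{\log t})$ if $y_i=y_{i'}$ and $\Theta(\sqrt{\log t})$ otherwise.*

*(b) If $\kappa=0$, then (3) holds outside a negligible set of times. Precisely, for every $\delta>0$, the integral of $\mathcal L$ over $\{t\ge2:\max_i|m_i/\log t-1|>\delta\}$ is finite, whereas $\int_0^t\mathcal L=\Theta(\log\log t)$.*

### 2.3 Closed-Form Limit

At a test input $x$, BN uses the training mean and variance, and we write $f(x;t)$ for the output. Let $\bar x$ and $\bar y$ be the training means. The affine interpolant of the labels with the smallest slope is

$$
\hat y(x)=\bar y+(x-\bar x)^\top(\Pi X)^\dagger y .
$$

**Theorem 2.3.** *Let $\kappa>0$ and $\varepsilon>0$, and let the labels be binary. If the flow fits the data, there is a strictly increasing piecewise linear function $\varphi$ with $\varphi(\pm1)=\pm1$ such that*

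$$
f(x;t)/\log t\;\longrightarrow\;\varphi(\hat y(x))\qquad\text{locally uniformly in }x\in\mathbb R^d .
$$

*Hence the limiting classifier is $\operatorname{sign}(\hat y(x)-\tau)$ for some $\tau\in(-1,1)$.*

**Remark 2.1.** The width and the initialization affect the limiting classifier only through $\tau$. The constant $\varepsilon$ matters here. It makes the relevant hidden weights grow without bound, which erases the effect of their initial components orthogonal to the data.

The slope of $\hat y$ is the maximal data piling direction of Ahn & Marron (2010). It is known to behave poorly when $d\approx n$, and the network inherits this weakness.

**Corollary 2.1.** *Fix the training labels and let $x_i\sim\mathcal N(y_ix_\star,I_d)$ be independent, with $d\ge n-1$. Suppose the hypotheses of Theorem 2.3 hold almost surely. On a fresh sample with a uniformly random label, the limiting classifier has expected error at least*

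$$
\frac12-\|x_\star\|\sqrt{\frac{d-n+2}{2\pi d}} .
$$

For $d=n$ and $1\ll\|x_\star\|\ll\sqrt n$, this bound tends to $1/2$ while the Bayes error tends to zero.

In the linear model of Cao et al. (2023), the margins equalize at rate $\exp(-\Omega(\log^2t))$. No such rate holds in our setting. Let $n_\pm$ denote the class sizes.

**Proposition 2.2.** *Let $0<\kappa<1$, let the labels be binary with $n_-<n_+<3n_-$, and suppose the flow fits the data. Then $\max_im_i/\min_im_i-1$ is not $o(1/\log t)$.*

### 2.4 Fitting the Data

Let $\mathcal L_{\rm const}$ be the loss of the best constant predictor.

**Proposition 2.3.** *(a) Let $\kappa>0$, let the labels be binary and let $M\ge1$. The flow fits the data if and only if $\mathcal L<\mathcal L_{\rm const}$ at some time. This happens almost surely if $n_+=n_-$ and, initially, $a_j=\alpha_j=0$, $\gamma_j=1$ and each $w_j$ has a density.*

*(b) Let $\kappa<1$ and $n\ge3$, with any number of classes. Initialize $\gamma_j=1$ and $\alpha_j=0$, and draw $w_j\sim\mathcal N(0,I/d)$ and $a_j\sim\mathcal N(0,I/M)$ independently. The flow fits the data with probability tending to one as $M\to\infty$.*

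## 3 Convolutional Neural Networks

Let each sample consist of $T$ patches, and let $\Phi$ stack all $nT$ of them. BN acts over all rows, and sum pooling gives

$$
f_i=\sum_{l=1}^Tf_{il},\qquad f_{il}=\sum_j\sigma(z_{j,il})\,a_j .
$$

Assumption 1 now says that the patches are affinely independent, which requires patch dimension at least $nT-1$. Cao et al. (2023) proved that a single linear filter equalizes the margins of individual patches. The same holds for any number of leaky ReLU filters and classes.

**Theorem 3.1.** *If $\kappa>0$ and the flow fits the data, then $\min_{v\in V_i}\langle v,f_{il}\rangle/\log t\to1/T$ for every sample $i$ and patch $l$.*

## 4 Deep Networks

We now train the earlier layers as well.

**Theorem 4.1.** *Both parts of Theorem 2.2 hold for every deep network that satisfies Assumption 1. The assumption holds on every trajectory if $\Phi=[\,\Phi_0\ \ \Psi(\vartheta)\,]$, where $\Phi_0$ is fixed with affinely independent rows and $\Psi$ is bounded.*

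**Remark 4.1.** The second statement covers a network of any depth whose last hidden layer receives both the input and a trained branch ending in BN without scale and shift. For a plain feedforward network, Assumption 1 is a hypothesis on the trajectory. It is a uniform version of the full-rank hypothesis that Ergen et al. (2022) impose on deep networks.

## 5 Concluding Remarks

We showed that the uniform margin bias of BN persists in nonlinear networks. The activation determines how much more is true. Leaky ReLU forces feature collapse and, in the binary two-layer case, a least-squares classifier. ReLU can equalize the margins while keeping all features orthogonal.

Our results concern full-batch gradient flow. They do not subsume those of Cao et al. (2023), who treat discrete steps, give a rate, and allow some affinely dependent inputs. Discrete steps and mini-batches remain open for nonlinear networks. So does the removal of the exceptional times for multi-class or deep ReLU networks.

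# Appendix

Below, $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, constants may depend on the trajectory but not on time.

## A Stationary Limit Points

### A.1 Equations of Motion

We use two standard facts.

- By the chain rule of Clarke (1983, Theorem 2.3.9), the $(\omega,w)$ components of any subgradient are given by backpropagation with some slopes $D_{ji}\in\partial\sigma(z_{ji})$. We choose these measurably in time. They satisfy $\sigma(z_{ji})=D_{ji}z_{ji}$.
- If a loss is locally Lipschitz and definable in an o-minimal structure, as ours is, then $\dot{\mathcal L}=-\|\dot\theta\|^2$ almost everywhere along the flow (Davis et al., 2020, Lemma 5.2 and Theorem 5.8).

Define a smoothed margin, its derivatives and a new time $s$ by

$$
\mu=-\log(e^{\mathcal L}-1),\qquad p_{iv}=\frac{\partial\mu}{\partial m_{iv}}=(1+e^\mu)e^{-m_{iv}-\ell_i},\qquad \frac{ds}{dt}=1-e^{-\mathcal L}=\frac1{1+e^{\mu}} .
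$$

Primes denote $d/ds$. Put $\tilde r_i=\sum_vp_{iv}v$, $\tilde g_{ji}=D_{ji}\langle\tilde r_i,a_j\rangle$ and $Q(u)=\Pi-uu^\top$. Almost everywhere, $\mu'=\|\theta'\|^2$ and

$$
a_j'=\sum_i\sigma(z_{ji})\tilde r_i,\quad \gamma_j'=\langle\tilde g_j,u_j\rangle,\quad \alpha_j'=\langle\tilde g_j,\mathbf e\rangle,\quad w_j'=\frac{\gamma_j\Phi^\top Q(u_j)\tilde g_j}{\sqrt{\|q_j\|^2+\varepsilon}} . \tag{5}
$$

These imply versions of the conservation laws of Du et al. (2018) and Arora et al. (2019):

$$
(\|a_j\|^2-\gamma_j^2-\alpha_j^2)'=0,\qquad (\|w_j\|^2)'=\frac{2\varepsilon\,\gamma_j\gamma_j'}{\|q_j\|^2+\varepsilon}. \tag{6}
$$

Since $\sum_{i,v}p_{iv}=\sum_i(1-e^{-\ell_i})/(1-e^{-\mathcal L})$, we also have

$$
1\le\sum_{i,v}p_{iv}\le\frac{\mathcal L}{1-e^{-\mathcal L}}. \tag{7}
$$

For two-layer networks, let $K=\Pi XX^\top\Pi$. By (5), $w_j=(\Pi X)^\dagger q_j+w_j^\perp$, where $w_j^\perp\in\ker\Pi X$ is constant. The first summand has norm $\varrho_j=(q_j^\top K^\dagger q_j)^{1/2}\asymp\|q_j\|$. If $\varepsilon=0$, then $\varrho_j$ is constant by (6), so $q_j$ never vanishes. Whenever $q_j\neq0$, differentiating $u_j$ gives

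$$
u_j'=\frac{\gamma_j}{\varrho_j^2}\,\Gamma(u_j)\tilde g_j,\qquad \Gamma(u)=(u^\top K^\dagger u)\,Q(u)KQ(u). \tag{8}
$$

This is the preconditioning identified by Ergen et al. (2022). For a unit vector $u\perp\mathbf e$, the matrix $Q(u)$ is the projector onto $\{u,\mathbf e\}^\perp$, and $cQ(u)\preceq\Gamma(u)\preceq c^{-1}Q(u)$ uniformly in $u$.

### A.2 Proof of Lemma 1.1

**Growth.** We follow the monotonicity argument of Lyu & Li (2020), normalizing by $\omega$ alone. Start the clock $s$ at a time $t_0$ with $\mathcal L<\log2$, so that $\mu>0$ from then on. We have $p_{iv}\le2e^{\mu-m_{iv}}$. The bounds $\max e^{-m_{iv}}\le e^{\mathcal L}-1\le2\sum e^{-m_{iv}}$ give

$$
\mu\le\min_im_i\le\mu+O(1).
$$

Let $\bar m=\sum p_{iv}m_{iv}$. By (7), $\bar m\ge\mu$. By (5), $(\rho^2)'=4\bar m$ and $\|\omega'\|=O(\rho)$. Since $\|\omega'\|^2=4\bar m^2/\rho^2+\rho^2\|\hat\omega'\|^2$,

$$
\Big(\frac{\mu}{\rho^2}\Big)'\ge\frac{4\bar m(\bar m-\mu)}{\rho^4}+\|\hat\omega'\|^2+\sum_j\frac{\|w_j'\|^2}{\rho^2}. \tag{9}
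$$

All margins are $O(\rho^2)$. If $s$ stayed bounded as $t\to\infty$, so would $\rho$ and $\mu$, and $ds/dt$ would be bounded below. Hence $s\to\infty$.

By (9), $\mu/\rho^2$ increases to some $\nu\in(0,\infty)$. Thus $(\rho^2)'\ge c\rho^2$ and $\mathcal L\to0$. Now (7) and $\sum p_{iv}(m_{iv}-\mu)=O(1)$ give $\bar m/\rho^2\to\nu$, so $(\log\rho^2)'\to4\nu$. For fixed $\zeta>0$ and large $s$,

$$
\zeta e^{\mu(s-\zeta)}\le t-t_0\le s\,(1+e^{\mu(s)}),
$$

while $\mu(s-\zeta)/\mu(s)\to e^{-4\nu\zeta}$. Letting $\zeta\to0$ yields $\log t\sim\mu\sim\nu\rho^2$ and $s\sim\log\log t/(4\nu)$.

**Stationarity.** By (6), $|(\|w_j\|^2)'|=O(\rho^2)=O((\rho^2)')$. Hence $\|w_j\|=O(\rho)$, and $\|q_j\|=O(\rho)$ by Assumption 1. The lower bound in Assumption 1, together with (5) and (9), shows that

$$
E(s)=\|\hat\omega'\|^2+\sum_j\rho^{-4}\gamma_j^2\,\|Q(u_j)\tilde g_j\|^2
$$

is integrable on $[0,\infty)$.

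Take times $s_k^*\to\infty$ at which (5) holds and $E(s_k^*)\to0$. Pass to a subsequence on which $\xi$, $p$ and $D$ converge, and set $\lambda=\lim p/(2\nu)$. The limiting slopes lie in $\partial\sigma(z_{ji})$. The bound $p_{iv}\le2e^{\mu-m_{iv}}$ shows that $\lambda_{iv}=0$ unless the limiting margin $m_{iv}$ equals $\nu$.

Since $\omega'/\rho=\hat\omega'+(2\bar m/\rho^2)\hat\omega$, the limit satisfies

$$
a_j=\sum_i\sigma(z_{ji})r_i,\quad \gamma_j=\langle g_j,u_j\rangle,\quad\alpha_j=\langle g_j,\mathbf e\rangle,\quad\gamma_jQ(u_j)g_j=0 .
$$

For $j\in J$, this gives $g_j=\gamma_ju_j+\alpha_j\mathbf e=z_j$. Then $\gamma_j=\langle z_j,u_j\rangle=\gamma_j\|u_j\|^2$, so $\|u_j\|=1$. The limit is therefore stationary.

Finally, let $s_k\to\infty$ be arbitrary. Integrability of $E$ provides such times with $0\le s_k^*-s_k\to0$. By Cauchy–Schwarz,

$$
\int_{s_k-1}^{s_k+1}\|\hat\omega'\|\,ds\to0, \tag{10}
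$$

so the limits along $s_k$ and $s_k^*$ have the same $\hat\omega$. ∎

### A.3 Proof of Lemma 1.2

The neurons outside $J$ contribute the same vector $b$ to every output. By (4),

$$
b=\sum_{j\notin J}\sigma(\alpha_j/\sqrt n)\,a_j=\beta\sum_ir_i,\qquad\beta=\sum_{j\notin J}\sigma(\alpha_j/\sqrt n)^2\ge0 .
$$

For $j\in J$ we have $\sigma(z_{ji})\langle r_i,a_j\rangle=z_{ji}g_{ji}=z_{ji}^2$. Hence $\langle r_i,f_i\rangle\ge\langle r_i,b\rangle$ for all $i$.

Suppose $m_{i_0}>\nu$. Then $r_{i_0}=0$, so $z_{ji_0}=0$ for $j\in J$, and $f_{i_0}=b$. Thus $\langle v,b\rangle>\nu$ for all $v\in V_{i_0}$. Every $i$ in the class of $i_0$ satisfies

$$
\nu\sum_v\lambda_{iv}=\langle r_i,f_i\rangle\ge\sum_v\lambda_{iv}\langle v,b\rangle,
$$

which forces $r_i=0$. So $b$ is a nonnegative combination of vectors from the sets $V_i$ of other classes. Each of these has nonpositive inner product with $\sum_{v\in V_{i_0}}v$, which equals $y_{i_0}$ in the binary case and $C\mathbf e_{y_{i_0}}-\mathbf 1$ otherwise. This contradicts $\langle v,b\rangle>\nu>0$ on $V_{i_0}$. ∎

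## B Two-Layer Networks

### B.1 Proof of Theorem 2.1

Fix a limit point, attained along $s_k$, and take $s_k^*$ as in Appendix A.2. Let $I_k=[s_k,s_k^*]$. In this proof, $a_j,\gamma_j,\alpha_j,b,\lambda_i$ and $u_j^*$ refer to the stationary limit along $s_k^*$. We consider only $j\in J$. For these neurons $a_j\ne0$, since $g_j=z_j^*\ne0$.

Define the path $Z(s)=(\gamma_ju_j(s)+\alpha_j\mathbf e)_{j\in J}$. By (10), on $I_k$ it differs from the normalized pre-activations by $o(1)$. For $Z=(z_j)_{j\in J}$, put

$$
m_i(Z)=y_i\Big(b+\sum_{j\in J}a_j\sigma(z_{ji})\Big).
$$

**Step 1: Motion on $I_k$.** Suppose first that $\varepsilon>0$. By (6),

$$
\big((\varrho_j^2+\varepsilon)^2\big)'=\chi_j(s)\,\rho^2\big(\hat\gamma_j\hat\gamma_j'+2\hat\gamma_j^2\,\bar m/\rho^2\big),
$$

where $\hat\gamma_j$ is the corresponding entry of $\hat\omega$ and $\chi_j$ lies between two positive constants. Integrating from $0$ gives $\varrho_j^4=O(\rho^2)$. Integrating over $[s_k-1,s_k]$ and using (10) gives $\varrho_j(s_k)^4\ge c\rho(s_k)^2$ for large $k$. Integrating within $I_k$, whose length tends to zero, shows that $\varrho_j$ changes there by a factor $1+o(1)$. If $\varepsilon=0$, then $\varrho_j$ is constant.

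Set $\Lambda_k=\rho(s_k)$ if $\varepsilon>0$, and $\Lambda_k=\rho(s_k)^2$ if $\varepsilon=0$. In both cases $\|u_j\|\to1$ uniformly on $I_k$. After passing to a subsequence, (8) becomes

$$
Z_j'(s)=(c_j+o(1))\,\Gamma(u_j(s))\,\big(\Lambda_ka_jy_iD_{ji}p_i\big)_{i\le n} \tag{11}
$$

on $I_k$, with constants $c_j>0$ and a uniform scalar error.

Let $\Omega$ be the set of all subsequential limits of $Z(\tilde s_k)$ with $\tilde s_k\in I_k$, and let $Z^*=\lim Z(s_k^*)$. Every $Z\in\Omega$ satisfies $\|z_j\|=\|z_j^*\|$ and $m_i(Z)\ge\nu$. Condition (4) does not involve $u_j$ for $j\notin J$, so it suffices to prove $\Omega=\{Z^*\}$.

**Step 2: Geometry near $Z^*$.** By (4), $z_{ji}^*=D_{ji}\lambda_iy_ia_j$. A negative entry would have $D_{ji}=0$, so $z_j^*\ge0$. On the support $S_j\neq\emptyset$ of $z_j^*$, we have $y_i=\operatorname{sign}a_j$ and $z_{ji}^*=|a_j|\lambda_i>0$. The equation for $a_j$ gives $\sum_{i\in S_j}\lambda_i^2=1$. Consequently, no support is properly contained in another.

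Link two neurons when their supports meet, and call the connected components *clusters*. The samples of a cluster are those in its supports, and they all belong to one class. Choose $\delta>0$ so that $z_{ji}>0$ for $i\in S_j$ whenever $\|Z-Z^*\|<\delta$. For such a $Z\in\Omega$, a cluster has *moved* if it contains some $j$ with $z_j\ne z_j^*$. A pair $(j,i)$ is *new* if $y_ia_j>0$, $i\notin S_j$ and $z_{ji}>0$.

*Claim: every moved cluster has a sample that belongs to a new pair, and none of its supports is an entire class.*

Suppose no sample of a cluster $\mathcal C$ belongs to a new pair. Then each of its samples satisfies

$$
0\le m_i(Z)-m_i(Z^*)\le\sum_{j:\,i\in S_j}|a_j|(z_{ji}-z_{ji}^*).
$$

Multiplying by $\lambda_i$ and summing gives

$$
0\le\sum_{j\in\mathcal C}\langle z_j^*,z_j-z_j^*\rangle=-\tfrac12\sum_{j\in\mathcal C}\|z_j-z_j^*\|^2,
$$

so $\mathcal C$ has not moved. Next, if $(j',i)$ is new, then $S_{j'}$ is a proper subset of the class of $i$. That class therefore cannot be a support. This proves the claim.

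**Step 3: Choosing an excursion.** Suppose $\Omega\ne\{Z^*\}$. The paths $Z(s)$ are continuous and end near $Z^*$, so $\Omega$ meets $\{0<\|Z-Z^*\|<\delta\}$. In this intersection, choose $\bar Z$ at which as many as possible of the functions

$$
z_{ji},\qquad m_i(Z)-\nu,\qquad\|z_j-z_j^*\|
$$

are nonzero. Let $\bar u_j=(\bar z_j-\alpha_j\mathbf e)/\gamma_j$, and let $B$ be the union of the clusters that have moved at $\bar Z$.

For small $\eta>0$, the closed $\eta$-ball around $\bar Z$ lies in $\{0<\|Z-Z^*\|<\delta\}$, and the functions that are nonzero at $\bar Z$ keep their signs on it. By maximality, the others vanish on its intersection with $\Omega$.

Along a subsequence, $I_k$ contains an interval on which $Z(s)$ travels from $\bar Z+o(1)$ until it first reaches the boundary of this ball. Along a further subsequence, the endpoints converge to $\bar Z+\Delta\in\Omega$ with $\|\Delta\|=\eta$. Then

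$$
\Delta_j=0\ \text{ if }j\notin B,\qquad\Delta_{ji}=0\ \text{ if }\bar z_{ji}=0,\qquad m_i(\bar Z+\Delta)=\nu\ \text{ if }m_i(\bar Z)=\nu. \tag{12}
$$

Integrating over this interval, put $P_i=\Lambda_k\int p_i\,ds$ and $P_{ji}=\Lambda_k\int D_{ji}p_i\,ds$. Let $G_{ji}=a_jy_iP_{ji}$. For large $k$,

$$
0\le P_{ji}\le P_i,\qquad P_{ji}=P_i\ \text{ if }\bar z_{ji}>0,\qquad P_{ji}=0\ \text{ if }\bar z_{ji}<0. \tag{13}
$$

If $m_i(\bar Z)>\nu$, then $p_i\le2e^{-c\rho^2}$ on the interval, so $P_i\to0$.

Each entry of the last factor in (11) has a fixed sign. The integral of its norm is therefore at most $\sqrt n\,\|G_j\|$. Since $\Gamma$ is Lipschitz on the unit ball, for large $k$ we obtain

$$
\Delta_j=c_j\Gamma(\bar u_j)G_j+O(\eta)\|G_j\|+o(1). \tag{14}
$$

Here and below, constants are independent of $\eta$ and $k$.

**Step 4: Normalization cannot cancel the $G_j$.** We show that, if $\delta$ was chosen small enough,

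$$
\sum_{j\in B}\|Q(\bar u_j)G_j\|\ge c\sum_{j\in B}\|G_j\|. \tag{15}
$$

The vectors $(G_j)_{j\in B}$ allowed by (13) form a polyhedral cone, and only finitely many such cones can occur. Also $\|Q(\bar u_j)-Q(u_j^*)\|=O(\delta)$. By compactness, it suffices to show that an element of the cone with $Q(u_j^*)G_j=0$ for all $j\in B$ is zero.

Such an element satisfies $G_j=\tau_jz_j^*+\tau_j'\mathbf 1$ for some scalars $\tau_j,\tau_j'$. A sample with $y_ia_j<0$ gives $\tau_j'\le0$. By the claim, there is a sample outside $S_j$ with $y_ia_j>0$, and it gives $\tau_j'\ge0$. So $\tau_j'=0$. Hence $P_{ji}=0$ off $S_j$, and $P_i=\tau_j\lambda_i$ on $S_j$. In particular, $\tau_j$ is constant on each cluster in $B$.

Each such cluster has a sample $i$ in a new pair $(j',i)$. Since $\bar z_{j'}\ne z_{j'}^*$, we have $j'\in B$. Therefore $P_i=P_{j'i}=0$, and $\tau_j=0$ on the cluster. This proves (15).

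**Step 5: Contradiction.** For small $\eta$ and large $k$, (14) and (15) give $\sum_{j\in B}\|G_j\|=O(\eta)$. Then $\Delta_j=c_j\Gamma(\bar u_j)G_j+O(\eta^2)$ for $j\in B$. Using $\langle G,\Gamma G\rangle\ge c\|\Gamma G\|^2$, we get

$$
\sum_{j\in B}\langle G_j,\Delta_j\rangle\ge c\eta^2-O(\eta^3).
$$

On the other hand, (12) and (13) give the identity

$$
\sum_{j\in B}\langle G_j,\Delta_j\rangle=\sum_iP_i\big(m_i(\bar Z+\Delta)-m_i(\bar Z)\big).
$$

The terms with $m_i(\bar Z)=\nu$ vanish, and the others tend to zero as $k\to\infty$. For a fixed small $\eta$, this is a contradiction. Every limit point is therefore stationary, and Lemmas 1.1 and 1.2 give (3). ∎

### B.2 Proof of Proposition 2.1

Assign a sample $i(j)$ to each neuron so that every sample is used. Fix $j$, write $i=i(j)$, and set $k_0=\sqrt{1-1/n}$ and $u^\circ=\Pi\mathbf e_i/k_0$. Initialize with $y_ia_j>0$, with $\gamma_j,\varrho_j\in(1,2)$, and with $|\alpha_j|$ and $\|u_j-u^\circ\|$ small.

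As long as $z_{ji}>0$ and $z_{jl}<0$ for all $l\ne i$, the quantity $y_ia_j$ increases and $\tilde g_j=|a_j|p_i\mathbf e_i$. Use the time $d\tau=|a_j|p_i\,ds$, and let $\zeta=\langle u_j,u^\circ\rangle$. By (5) and (8),

$$
\frac{d\gamma_j}{d\tau}=k_0\zeta,\qquad\frac{d\alpha_j}{d\tau}=\frac1{\sqrt n},\qquad\frac{d\zeta}{d\tau}\ge c\,\gamma_j(1-\zeta^2),
$$

where $c$ depends only on the data. Hence $1-\zeta\le(1-\zeta(0))e^{-c\tau}$ and $1\le\gamma_j\le2+\tau$. Also $z_{ji}=\gamma_jk_0\zeta+\alpha_j/\sqrt n$ increases.

For $l\ne i$, write

$$
z_{jl}=\gamma_j(u_{jl}-u_l^\circ)+\big(\gamma_ju_l^\circ+\alpha_j/\sqrt n\big).
$$

The first term is at most $(2+\tau)\sqrt{2(1-\zeta)}$. The second starts below $-1/n+|\alpha_j(0)|$ and has derivative $(1-\zeta)/n$. If the initial perturbation is small enough, then $z_{jl}\le-1/(2n)$ throughout, so the sign pattern persists.

Finally, $m_i\ge|a_j|z_{ji}$ is increasing and $d|a_j|/dt=z_{ji}/(1+e^{m_i})$. This forces $m_i\to\infty$, so the flow fits the data. ∎

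### B.3 Proof of Theorem 2.2

**(a)** Since $D_{ji}\ge\kappa>0$, condition (4) gives

$$
z_{ji}=\sigma(\langle r_i,a_j\rangle)\qquad(j\in J). \tag{16}
$$

The function $\psi(h)=\tfrac12\sigma^{-1}(h)^2$ is differentiable and $1$-strongly convex. With $h_{ji}=\sigma(z_{ji})$, equation (16) says that $\psi'(h_{ji})=\langle r_i,a_j\rangle$.

Mark an arbitrary limit point with bars, and compare it with the unmarked stationary point from Lemma 1.1. For $j\in J$, we have $\|\bar z_j\|^2\le\gamma_j^2+\alpha_j^2=\|z_j\|^2$. The other neurons have the same output at both points. Therefore

$$
0\ge\sum_{j\in J,\,i}\big(\psi(\bar h_{ji})-\psi(h_{ji})\big)\ge\sum_i\langle r_i,\bar f_i-f_i\rangle+\frac12\sum_{j\in J,\,i}(\bar h_{ji}-h_{ji})^2 .
$$

The first sum on the right equals $\sum\lambda_{iv}(\bar m_{iv}-\nu)\ge0$. So $\bar z_j=z_j$ for all $j$, and the barred point is stationary. Lemmas 1.1 and 1.2 give (3).

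If $y_i=y_{i'}$, then $\langle r_i,f_i\rangle=\nu\sum_v\lambda_{iv}\le\langle r_i,f_{i'}\rangle$, and the same holds with $i$ and $i'$ exchanged. Strong convexity now gives

$$
\|h_i-h_{i'}\|^2\le\langle r_i-r_{i'},f_i-f_{i'}\rangle\le0
$$

at every limit point. Along the flow, this means $\|h_i-h_{i'}\|=o(\rho)$. If $y_i\ne y_{i'}$, then $\|f_i-f_{i'}\|\ge c\rho^2$ for large times, so $\|h_i-h_{i'}\|=\Theta(\rho)$. Finally, $\rho\asymp\sqrt{\log t}$.

**(b)** Suppose the exceptional set has infinite Lebesgue measure in the time $s$. Since $E$ is integrable, the set contains times $s_k^*\to\infty$ at which (5) holds and $E(s_k^*)\to0$. By Appendix A.2, a limit point along these times is stationary, contradicting Lemma 1.2. It remains to note that $ds/dt\sim\mathcal L$ and $s\asymp\log\log t$. ∎

### B.4 Proof of Theorem 2.3

For $z\in\mathbb R^n$, let $\mathrm{LS}_z(x)=\mathbf 1^\top z/n+(x-\bar x)^\top(\Pi X)^\dagger z$. The normalized pre-activation of neuron $j$ at $x$ is

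$$
\mathrm{LS}_{z_j/\rho}(x)+\frac{\gamma_j}{\rho}\cdot\frac{(x-\bar x)^\top w_j^\perp}{\sqrt{\|q_j\|^2+\varepsilon}} .
$$

Consider a sequence of times along which $\xi$ converges. Its limit is stationary by Theorem 2.2. So either $\gamma_j/\rho\to0$, or $\|u_j\|\to1$ and hence $\|q_j\|\to\infty$. In both cases the second term vanishes, and $f(x;t)/\rho^2\to\sum_ja_j\sigma(\mathrm{LS}_{z_j}(x))$ locally uniformly.

The limit separates the classes, so $J\ne\emptyset$. Each $z_j$ is constant on classes by Theorem 2.2. By (16), $\lambda_i$ then takes a single value $\lambda_\pm$ on each class, and these values are not both zero. Let $A_\pm$ be the sum of $a_j^2$ over those $j\in J$ with $\pm a_j>0$. By (16), the limit function is $\nu\varphi(\hat y(x))$, where

$$
\nu\varphi(\tau)=b+A_+\sigma\Big(\lambda_+\tfrac{1+\tau}2-\kappa\lambda_-\tfrac{1-\tau}2\Big)-A_-\sigma\Big(\lambda_-\tfrac{1-\tau}2-\kappa\lambda_+\tfrac{1+\tau}2\Big).
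$$

This function is strictly increasing. Lemma 1.2 gives $\varphi(\pm1)=\pm1$, that is,

$$
\lambda_+(A_++\kappa^2A_-)+b=\nu=\lambda_-(\kappa^2A_++A_-)-b. \tag{17}
$$

It remains to show that $\varphi$ does not depend on the sequence. The limit set of the continuous, precompact path $t\mapsto f(\cdot\,;t)/\rho^2$ is connected. It therefore suffices to show that only finitely many $\varphi$ can occur. For $\kappa=1$, $\varphi$ is the identity, so assume $\kappa<1$.

The equation for $a_j$ in (4) gives

$$
A_+>0\ \Rightarrow\ n_+\lambda_+^2+\kappa^2n_-\lambda_-^2=1,\qquad A_->0\ \Rightarrow\ \kappa^2n_+\lambda_+^2+n_-\lambda_-^2=1. \tag{18}
$$

If $b\ne0$, some $j\notin J$ has $a_j\alpha_j\ne0$. Its slopes share a value $D\in\{\kappa,1\}$, and (4) reads $a_j=D\alpha_j\langle r,\mathbf e\rangle$ and $\alpha_j=Da_j\langle r,\mathbf e\rangle$. Thus

$$
b\ne0\ \Rightarrow\ |n_+\lambda_+-n_-\lambda_-|\in\{\sqrt n,\ \sqrt n/\kappa\}. \tag{19}
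$$

If $A_+,A_->0$, then (18) gives $n_\pm\lambda_\pm^2=1/(1+\kappa^2)$. Hence $|n_+\lambda_+-n_-\lambda_-|<\sqrt n$, so $b=0$, and (17) determines $A_\pm$.

If $A_-=0$, then $(\lambda_+,\lambda_-)$ lies on the first ellipse in (18). It also lies on one of the lines in (19) or, when $b=0$, on the line $\lambda_+=\kappa^2\lambda_-$. This leaves finitely many points, and at each of them (17) determines $A_+$ and $b$. The case $A_+=0$ is symmetric. ∎

### B.5 Proof of Corollary 2.1

The unit normal $w$ of the limiting boundary is orthogonal to all within-class differences of the inputs. These differences span a uniformly random subspace of dimension $n-2$. Hence $\mathbb E\langle w,x_\star\rangle^2\le\|x_\star\|^2(d-n+2)/d$. Any classifier that depends only on $\langle w,x\rangle$ has error at least

$$
\mathbb P\big(\mathcal N(0,1)>|\langle w,x_\star\rangle|\big)\ge\tfrac12-|\langle w,x_\star\rangle|/\sqrt{2\pi}.
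$$

Take expectations and apply Cauchy–Schwarz. ∎

### B.6 Proof of Proposition 2.2

If the statement fails, then $\max_im_i-\min_im_i\to0$, so $p_i/p_{i'}\to1$ for all $i,i'$. The stationary point constructed in Appendix A.2 then has $\lambda_+=\lambda_-=\lambda>0$. Relations (17)–(19) use only stationarity, so they also hold when $\varepsilon=0$.

By (18), $\lambda^2n_-\le1$. The hypothesis on the class sizes gives $(n_+-n_-)^2<nn_-$, so (19) forces $b=0$. Now (17) gives $A_+=A_->0$, and (18) gives $n_+=n_-$, a contradiction. ∎

### B.7 Proof of Proposition 2.3

**(a)** The condition is necessary because $\mathcal L_{\rm const}\ge2\log2$. Suppose it holds but $\mathcal L\ge\log2$ forever. Then $s\asymp t$ and $\mu\le0$, so $\int\|\theta'\|^2ds<\infty$. By Cauchy–Schwarz, $\|q_j\|^2=O(1+s)$.

The output vector lies within $\sum_j|a_j\gamma_j|$ of a constant vector, and the loss is Lipschitz in the outputs. So at every sufficiently late time, some $j$ has $|a_j\gamma_j|\ge c$. By (6), $\gamma_j^2\le a_j^2+O(1)$, and therefore also $|a_j|\ge c$. By (7), $\|\tilde g_j\|\ge\kappa|a_j|/\sqrt n$. Since $\tilde g_j=Q(u_j)\tilde g_j+\gamma_j'u_j+\alpha_j'\mathbf e$, equation (5) gives

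$$
\|\theta'\|^2\ge c\min\Big\{1,\frac{\gamma_j^2}{1+s}\Big\}\|\tilde g_j\|^2\ge\frac{c}{1+s}.
$$

This is not integrable, a contradiction.

For the stated initialization, $\mathcal L(0)=\mathcal L_{\rm const}$, and $\dot a_j(0)$ is a positive multiple of $\langle y,\sigma(q_j)\rangle$. On each open sign cone of $\mathbf e^\perp$, this is a linear function of $q_j$ whose coefficients have both signs. It is thus almost surely nonzero, and the loss strictly decreases.

**(b)** We use a standard overparameterization argument (cf. Du et al., 2019), with constants independent of $M$. The functions $q\mapsto\sigma(q_i)$ on $\mathbf e^\perp$ have kinks on distinct hyperplanes, so they are linearly independent. Hence, for some $\delta>0$, the matrix

$$
\mathbb E\big[\sigma(u_j)\sigma(u_j)^\top\mathbf 1\{\|q_j\|\ge\delta\}\big]
$$

is positive definite at initialization. With probability tending to one, the features of the neurons with $\|q_j(0)\|\ge\delta$ therefore form a matrix whose $n$-th singular value is at least $c\sqrt M$. Since $\mathbb E\,\mathcal L(0)=O(1)$, we may also assume $\mathcal L(0)\le\sqrt M$.

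For these neurons, $\|u_j(t)-u_j(0)\|\le2\|q_j(t)-q_j(0)\|/\delta$. Moreover, $\|\theta(t)-\theta(0)\|\le\sqrt{t\mathcal L(0)}$. For $t\le1$ the matrix thus moves by $O(M^{1/4})$, and its $n$-th singular value stays above $c\sqrt M$.

By (7), $\sum_i\|\tilde r_i\|^2\ge1/n$. If $\mathcal L\ge\log2$ on $[0,1]$, then $ds/dt\ge1/2$ and $-\dot{\mathcal L}\ge\sum_j\|\dot a_j\|^2\ge cM$ there. For large $M$, this contradicts $\mathcal L(0)\le\sqrt M$. ∎

## C Convolutional and Deep Networks

### C.1 Proof of Theorem 3.1

Equations (5)–(7) hold with rows indexed by $(i,l)$ and with $\tilde r_i$ repeated on the $T$ rows of sample $i$. The argument of Appendix A.2 is unchanged, and it yields (4) with $r_i$ repeated in the same way.

In Appendix A.3, $b$ is still a nonnegative multiple of $\sum_ir_i$, and

$$
\langle r_i,f_i-b\rangle=\sum_{j\in J,\,l}z_{j,il}^2\ge0.
$$

So Lemma 1.2 holds. Summing the convexity inequality of Appendix B.3 over $l$ as well shows that every limit point is stationary. At such a point, $z_{j,il}$ is independent of $l$: this follows from (16) for $j\in J$ and from $\gamma_j=0$ otherwise. Thus $f_{il}=f_i/T$, and every patch has normalized margin $\nu/T$. ∎

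### C.2 Proof of Theorem 4.1

Appendices A.2, A.3 and B.3 use $\Phi$ only through (5) and Assumption 1. Training $\vartheta$ adds the nonnegative term $\|\vartheta'\|^2$ to $\mu'$, which was discarded in (9). These proofs therefore apply as written.

For the second statement, note that

$$
\Pi\Phi\Phi^\top\Pi=\Pi\Phi_0\Phi_0^\top\Pi+\Pi\Psi\Psi^\top\Pi .
$$

The first term is constant and positive definite on $\mathbf e^\perp$. The second is bounded and positive semidefinite. ∎
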